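\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Gap}{Gap}

\begin{document}

\noindent\textbf{UDC} 519.85

\begin{center}
{\Large\bf Accelerated Methods for Saddle-Point Problems\\[2pt]
via Sliding on Independent Time Grids}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Alkousa, Dvinskikh, Stonyakin, Gasnikov and Kovalev bounded separately the
number of calls to each oracle needed to solve a strongly convex--strongly
concave problem $\min_x\max_y\{r(x)+F(x,y)-h(y)\}$ with a general smooth
coupling $F$. We give a short, self-contained proof of their theorem. Its
difficult ingredient is accelerated gradient sliding with an inexact oracle,
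which is usually obtained by nesting one accelerated method inside another.
We remove this nesting. Each summand refreshes its own quadratic model on its
own grid in $[0,1]$, and the current point minimizes the sum of the models.
The textbook inequality for the fast gradient method then holds for each
summand separately, and the sliding estimate follows by addition. The proof
covers constraints and prox-friendly terms, and bounds the duality gap with
explicit constants.
\end{abstract}

\noindent\textbf{Keywords:} saddle-point problem, fast gradient method,
sliding, inexact oracle, complexity separation.

\section{Introduction}

Nesterov's fast gradient method \cite{Nes} minimizes a convex function
$\varphi$ with $L$-Lipschitz gradient to accuracy $O(LR^2/N^2)$ in $N$ steps,
where $R$ is the initial distance to a solution. We recall it in the form of
\cite{AT,Tseng}. With $t_k=k^2/N^2$ and $a_k=t_k-t_{k-1}$, one step is
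\begin{gather*}
q_k=\frac{t_{k-1}x_{k-1}+a_kv_{k-1}}{t_k},\qquad
v_k=\argmin_w\Big\{\langle\nabla\varphi(q_k),w\rangle
+\frac{2L}{N^2a_k}\|w-v_{k-1}\|^2\Big\},\\
x_k=\frac{t_{k-1}x_{k-1}+a_kv_k}{t_k}.
\end{gather*}
The output $x_N=\sum_ka_kv_k$ is the mean of a step function on $[0,1]$.
Our proof rests on the observation that several copies of the method, with
different values of $N$, can share one step function.

We apply this to the saddle-point problem
\begin{equation}\label{problem}
\min_{x\in Q_x}\max_{y\in Q_y}\{S(x,y):=r(x)+F(x,y)-h(y)\}.
\end{equation}
The main theorem of \cite{Source} extends to a general smooth $F$ the separate
oracle bounds known for $F(x,y)=\langle Ax,y\rangle$. It treats the maximum
over $y$ as a function of $x$ with an inexact oracle, following
\cite{DGN,HZH}, and we keep this reduction. Most of the work in \cite{Source}
goes into the \emph{sliding} lemma: a $\mu$-strongly convex sum of two smooth
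convex functions can be minimized with $\tilde O(\sqrt{L_i/\mu})$ inexact
gradients of the $i$th summand.

Sliding is due to Lan \cite{Lan}, and its accelerated form to Lan and Ouyang
\cite{LO}. The deterministic proofs known to us follow two routes. The first
solves a proximal subproblem approximately at every step and controls the
resulting error \cite{Source,Tominin,KBBGS}. The second interleaves an outer
and an inner accelerated method with matched parameters \cite{LO}. Kovalev and
Borodich \cite{KB} turned the second route into a recursion with one level per
summand, and Nguyen and Gasnikov \cite{NG} extended this recursion to inexact
oracles.

These last two papers are the closest to ours. Their innermost step already
minimizes a sum of quadratic models, each with its own centre, and we borrow
that idea. Theorem~3.3 of \cite{NG} gives an estimate of the form
\eqref{sliding} below, with $2^{2i-1}$ in place of $2$ and with budgets
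$N_i=T_1\cdots T_i$, where $T_j$ is the length of the $j$th loop. Two other
ideas have precedents: blocks are updated at individual rates in the
primal--dual method of \cite{ZJ}, and the averaging is analysed separately from
the choice of the averaged points in online-to-batch arguments \cite{Cut}.

Our contribution is to show that the recursion can be dropped. Our sliding
method is a single loop whose steps are exact projections or proximal steps.
Its proof considers one summand at a time and has no induction over levels, no
inner stopping rule, no ordering of the summands and no relation between their
budgets. We also obtain the inexact oracle directly from a midpoint inequality,
without Danskin's theorem or differentiability of the maximum.

Section~2 fixes the assumptions and Section~3 states the results. Section~4
derives the main theorem from two lemmas, which are proved in Sections 6.1 and
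6.2 of the appendix. The rest of the appendix treats unbounded sets and the
bilinear case, and is not used in the proof of the main theorem.

\section{Problem statement}

Let $Q_x$ and $Q_y$ be nonempty compact convex subsets of finite-dimensional
Euclidean spaces. The functions $r:Q_x\to\mathbb R$ and $h:Q_y\to\mathbb R$
are lower semicontinuous and strongly convex with constants $\mu_x,\mu_y>0$.
The function $F$ is continuously differentiable near $Q_x\times Q_y$. On
$Q_x\times Q_y$ it is convex in $x$, concave in $y$, and satisfies
\begin{equation}\label{smooth}
\begin{aligned}
\|\nabla_xF(x,y)-\nabla_xF(x',y')\|&\le L_{xx}\|x-x'\|+L_{xy}\|y-y'\|,\\
\|\nabla_yF(x,y)-\nabla_yF(x,y')\|&\le L_{yy}\|y-y'\|.
\end{aligned}
\end{equation}

The function $r$ is either \emph{smooth}, with an $L_x$-Lipschitz gradient that
we can evaluate, or \emph{prox-friendly}. The latter means that we can minimize
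$r(x)+\langle b,x\rangle+c\|x\|^2$ over $Q_x$ for any $b$ and any $c>0$; this
operation is a \emph{proximal step}. The same alternative holds for $h$, with
the constant $L_y$. As in \cite{Source}, projections onto $Q_x$ and $Q_y$ are
not counted.

Put
\[
\hat S(x,y)=F(x,y)-h(y),\qquad g(x)=\max_{y\in Q_y}\hat S(x,y),\qquad f=r+g.
\]
Let $y^*(x)$ be the maximizer that defines $g(x)$, and let $x_*$ be the
minimizer of $f$. We are given a starting point $(x^0,y^0)\in Q_x\times Q_y$
and bounds $R_x\ge\|x^0-x_*\|$, $R_y\ge\|y^0-y^*(x_*)\|$. A feasible pair
$(x,y)$ is an \emph{$\varepsilon$-solution} if
\[
\Gap(x,y):=f(x)-\min_{u\in Q_x}S(u,y)\le\varepsilon.
\]
This implies the criterion of \cite{Source}, where the gap is restricted to
balls, and it implies $f(x)-f(x_*)\le\varepsilon$.

Let $\mu\ge\mu_x$ be a strong convexity constant of $f$; one can always take
$\mu=\mu_x$. Set
\[
L=\max\Big\{L_{xx}+\frac{2L_{xy}^2}{\mu_y},\ \mu\Big\},\qquad
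\theta=\frac{\mu_x}{\mu_x+L}.
\]
As usual, condition numbers are taken to be at least one: increasing the
constants if necessary, we assume $L_x\ge\mu$ and $L_y,L_{yy}\ge\mu_y$. The
symbol $\tilde O$ hides at most the square of a logarithm of $1/\varepsilon$
and the problem parameters.

\section{Main results}

Several of the bounds of \cite{Source} have since been improved in various
regimes \cite{LJJ,Tominin,BKKBG}. For unconstrained problems with smooth $r$
and $h$, optimal bounds are now known for bilinear $F$ \cite{KB} and, when
$\nabla_xF$ and $\nabla_yF$ are counted together, for general $F$ \cite{Pod}.
We claim no new complexity bound. The results below are those of
\cite{Source}, with the same numbering i)--iii).

\medskip
\noindent i) The main result of \cite{Source} is the case $\mu=\mu_x$ of the
following theorem.

\begin{theorem}\label{main}
Let $\varepsilon>0$, $D=\operatorname{diam}Q_y$, and
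\[
N=\Big\lceil4\sqrt{L/\mu}\,\Big\rceil,\qquad
\gamma=\frac{\theta\varepsilon}{4N+3},\qquad
p=\Big\lceil\log_2\Big(2+\frac{\mu R_x^2+\mu_yD^2}{\gamma}\Big)\Big\rceil.
\]
In each of the four cases for $r$ and $h$, a deterministic method finds an
$\varepsilon$-solution of \eqref{problem} within the following numbers of
operations.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
\hline
$\nabla r$, if $r$ is smooth & $O\big(p\sqrt{L_x/\mu}\big)$\\
$\nabla_xF$; proximal steps, if $r$ is prox-friendly
 & $O\big(p\sqrt{L/\mu}\big)$\\
$\nabla h$, if $h$ is smooth & $O\big(p^2\sqrt{L/\mu}\,\sqrt{L_y/\mu_y}\big)$\\
$\nabla_yF$; proximal steps, if $h$ is prox-friendly
 & $O\big(p^2\sqrt{L/\mu}\,\sqrt{L_{yy}/\mu_y}\big)$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

The diameter can be removed from the logarithm. The theorem also holds, for
arbitrary nonempty closed convex $Q_x$ and $Q_y$, with
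\begin{equation}\label{radius}
D=R_y+\frac{2N^2L_{xy}}{\mu_y}\,\rho,\qquad
\rho=\sqrt{R_x^2+2\varepsilon/\mu}.
\end{equation}

The two bilinear refinements of \cite{Source} follow from this version. Let
$F(x,y)=\langle Ax,y\rangle$ with $A\ne0$, let $Q_y$ be the whole space, and
let $\nabla h$ be $L_y$-Lipschitz. Write $\lambda_{\min}$, $\lambda^+_{\min}$
and $\lambda_{\max}$ for the smallest, the smallest positive and the largest
eigenvalues of $A^TA$, and put $\chi=\lambda_{\max}/\lambda^+_{\min}$.

\medskip
\noindent ii) In Theorem~\ref{main} one may take
$\mu=\mu_x+\lambda_{\min}/L_y$.

\medskip
\noindent iii) Suppose also that $Q_x$ is the whole space, $r$ is smooth and
$h$ is prox-friendly. Then it suffices to use $\tilde O(\sqrt{L_x/\mu_x})$
gradients of $r$, together with
$\tilde O\big(\sqrt{\chi L_xL_y/(\mu_x\mu_y)}\big)$ proximal steps for $h$ and
multiplications by $A$ and $A^T$.

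\section{Auxiliary statements and derivation of the main result}

A \emph{$(\delta,\Lambda)$-oracle} \cite{DGN} for a function $\varphi$ on a
convex set $Q$ answers a query $q\in Q$ with an affine function $\ell$ such that
\begin{equation}\label{oracle}
\ell(u)\le\varphi(u)\le\ell(u)+\frac\Lambda2\|u-q\|^2+\delta
\qquad\text{for all }u\in Q.
\end{equation}
Our method uses only the slope of $\ell$. For a convex function with
$\Lambda$-Lipschitz gradient, the tangent plane is a $(0,\Lambda)$-oracle.

The first lemma says that an approximate maximizer supplies both an oracle for
$g$ and a dual solution. Inequality \eqref{maxoracle} is known with $2L$ in
place of $L$ \cite{HZH,Source}.

\begin{lemma}\label{lem:max}
Let $q\in Q_x$ and $y\in Q_y$ satisfy $g(q)-\hat S(q,y)\le\gamma$, and put
$\ell(u)=\hat S(q,y)+\langle\nabla_xF(q,y),u-q\rangle$. Then
\begin{gather}
\ell(u)\le\hat S(u,y)\le g(u)\le\ell(u)+\frac L2\|u-q\|^2+2\gamma
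\qquad\text{for all }u\in Q_x,\label{maxoracle}\\
\theta\,\Gap(q,y)\le f(q)-f(x_*)+2\gamma.\label{gap}
\end{gather}
\end{lemma}

We turn to sliding. Consider the problem
\begin{equation}\label{sum}
P(x):=\psi(x)+\sum_{i=1}^m\varphi_i(x)\to\min_{x\in Q}.
\end{equation}
Here $Q$ is closed and convex, $\psi$ is convex, lower semicontinuous and
prox-friendly (possibly zero), and $\varphi_i$ has a $(\delta_i,L_i)$-oracle
with $L_i>0$. Choose any positive integers $N_1,\dots,N_m$ and put
$c_i=2L_i/N_i^2$.

The method builds one step function $z:[0,1)\to Q$ from left to right. Summand
$i$ has its own grid
\[
t_k=\frac{k^2}{N_i^2}\quad(0\le k\le N_i),\qquad
I_k=[t_{k-1},t_k),\qquad a_k=t_k-t_{k-1},
\]
and its own averages of $z$:
\[
x_0=v_0=x^0,\qquad x_k=\frac1{t_k}\int_0^{t_k}z(t)\,dt,\qquad
v_k=\frac1{a_k}\int_{I_k}z(t)\,dt.
\]
We omit the index $i$ from symbols indexed by $k$. At time $t_{k-1}$ the
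summand queries its oracle at a point $q_k\in Q$, receives $\ell_k$, and fixes
its model for the whole interval $I_k$:
\begin{equation}\label{model}
q_k=\frac{t_{k-1}x_{k-1}+a_kv_{k-1}}{t_k},\qquad
M_{i,t}(w)=\ell_k(w)+\frac{c_i}{a_k}\|w-v_{k-1}\|^2\quad(t\in I_k).
\end{equation}

\begin{algorithm}[ht]
\caption{Sliding on independent time grids}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0\in Q$ and budgets $N_1,\dots,N_m$.
\FOR{each point $t<1$ of the union of the $m$ grids, in increasing order}
\STATE Each summand whose grid contains $t$ refreshes its model by
\eqref{model}.
\STATE Set $z(t)=\argmin_{w\in Q}\{\psi(w)+\sum_iM_{i,t}(w)\}$ and keep this
value until the next grid point.
\ENDFOR
\STATE \textbf{Output:} $\bar x=\int_0^1z(t)\,dt$.
\end{algorithmic}
\end{algorithm}

A refresh uses only earlier values of $z$, and all the integrals are finite
sums. One run calls the $i$th oracle $N_i$ times. It makes at most $\sum_iN_i$
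proximal steps for $\psi$, which are projections if $\psi=0$.

\begin{lemma}\label{lem:sliding}
Put $\eta=\sum_iN_i\delta_i$. For every $u\in Q$, the output of
Algorithm~\ref{alg} satisfies
\begin{equation}\label{sliding}
P(\bar x)-P(u)\le\sum_{i=1}^m\frac{2L_i}{N_i^2}\,\|x^0-u\|^2+\eta.
\end{equation}
Suppose further that $m\le2$, that $P$ is $\sigma$-strongly convex with
minimizer $u_*$, and that $N_i=\lceil4\sqrt{L_i/\sigma}\,\rceil$. Then $p\ge1$
runs, each started at the output of the previous one, give a point $\hat x$
with
\begin{equation}\label{restart}
P(\hat x)-P(u_*)\le2^{-p}\sigma\|x^0-u_*\|^2+2\eta.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
We apply \eqref{restart} once in each variable. If $r$ or $h$ is
prox-friendly, it plays the role of $\psi$ in its problem, and $m=1$. If it is
smooth, it is a second summand with an exact oracle, and $\psi=0$.

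\emph{Inner problem.} Given $q\in Q_x$, make $p$ runs on $h-F(q,\cdot)$ from
$y^0$. Here $\sigma=\mu_y$, $\eta=0$ and $\|y^0-y^*(q)\|\le D$, so the result
$y$ satisfies
\[
g(q)-\hat S(q,y)\le2^{-p}\mu_yD^2\le\gamma.
\]
This costs $p\lceil4\sqrt{L_{yy}/\mu_y}\,\rceil$ evaluations of $\nabla_yF$,
and either as many proximal steps for $h$ or
$p\lceil4\sqrt{L_y/\mu_y}\,\rceil$ evaluations of $\nabla h$. By
\eqref{maxoracle}, one evaluation of $\nabla_xF(q,y)$ then gives the answer of
a $(2\gamma,L)$-oracle for $g$.

\emph{Outer problem.} With this oracle, make $p$ runs on $f=r+g$ from $x^0$.
Here $\sigma=\mu$ and $\eta=2N\gamma$, so
$f(\hat x)-f(x_*)\le\gamma+4N\gamma$. This costs $pN$ oracle calls for $g$, and
either as many proximal steps for $r$ or $p\lceil4\sqrt{L_x/\mu}\,\rceil$
evaluations of $\nabla r$.

Finally, solve the inner problem at $q=\hat x$ to obtain $\hat y$. By
\eqref{gap},
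\[
\Gap(\hat x,\hat y)\le(4N+3)\gamma/\theta=\varepsilon.
\]
The inner problem is solved $pN+1$ times in all, which gives the stated counts.
\end{proof}

\section{Conclusion}

The theorem of \cite{Source} follows from one inequality for a maximum and two
applications of a single-loop method. The oracle complexities separate because
estimate \eqref{onesummand} below holds for each summand along any path $z$, so
no summand needs to know how often the others are queried. The method for
\eqref{problem} still solves a problem in $y$ for every query to $g$. This is
the source of the products in the last two bounds of Theorem~\ref{main}. It
would be interesting to know whether independent grids also simplify the proof
of the optimal bounds in \cite{Pod}.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:max}}

The first two inequalities in \eqref{maxoracle} follow from the convexity of
$F(\cdot,y)$ and the definition of $g$. For the third, take $w\in Q_y$ and put
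$s=\|w-y\|$, $d=\|u-q\|$. Strong concavity at the midpoint of $w$ and $y$ gives
\[
\tfrac12\hat S(q,w)+\tfrac12\hat S(q,y)+\tfrac{\mu_y}8s^2
\le g(q)\le\hat S(q,y)+\gamma,
\]
so $\hat S(q,w)\le\hat S(q,y)+2\gamma-\frac{\mu_y}4s^2$. Together with
\eqref{smooth}, this yields
\begin{align*}
\hat S(u,w)&\le\hat S(q,w)+\langle\nabla_xF(q,w),u-q\rangle
+\tfrac{L_{xx}}2d^2\\
&\le\ell(u)+2\gamma+\big(L_{xy}sd-\tfrac{\mu_y}4s^2\big)+\tfrac{L_{xx}}2d^2.
\end{align*}
The bracket is at most $L_{xy}^2d^2/\mu_y$. Maximizing over $w$ proves
\eqref{maxoracle}.

Now apply \eqref{maxoracle} at $u_\theta=q+\theta(u-q)$. Since $S(\cdot,y)$ is
$\mu_x$-strongly convex and $L\theta^2=\mu_x\theta(1-\theta)$,
\[
f(x_*)\le f(u_\theta)\le S(u_\theta,y)+\tfrac L2\theta^2d^2+2\gamma
\le(1-\theta)S(q,y)+\theta S(u,y)+2\gamma.
\]
Using $S(q,y)\le f(q)$ and minimizing over $u$ gives \eqref{gap}. \qed

\subsection{Proof of Lemma~\ref{lem:sliding}}

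Fix $u\in Q$ and put $E_i(t)=\langle\nabla M_{i,t}(z(t)),z(t)-u\rangle$. The
optimality condition for $z(t)$ is
\begin{equation}\label{opt}
\psi(z(t))-\psi(u)+\sum_iE_i(t)\le0.
\end{equation}

Consider one summand $i$ and one of its intervals $I_k$, and write $M$ for its
model there. We have
\[
t_kx_k=t_{k-1}x_{k-1}+a_kv_k,\qquad
x_k-q_k=\frac{a_k}{t_k}(v_k-v_{k-1}),\qquad
\frac{a_k^2}{t_k}=\frac{(2k-1)^2}{k^2N_i^2}\le\frac4{N_i^2}.
\]
Since $t_k\le1$ and $\ell_k$ is affine, \eqref{oracle} gives
\begin{align*}
t_k\varphi_i(x_k)&\le t_k\ell_k(x_k)+c_i\|v_k-v_{k-1}\|^2+\delta_i
\le t_{k-1}\varphi_i(x_{k-1})+a_kM(v_k)+\delta_i,\\
a_kM(u)&\le a_k\varphi_i(u)+c_i\|v_{k-1}-u\|^2.
\end{align*}
Since $M$ is quadratic, on $I_k$ we have
$E_i(t)=M(z(t))-M(u)+\frac{c_i}{a_k}\|z(t)-u\|^2$. This is a convex function
of $z(t)$, so Jensen's inequality gives
\[
a_kM(v_k)-a_kM(u)+c_i\|v_k-u\|^2\le\int_{I_k}E_i(t)\,dt.
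\]
Add these three inequalities. For
$\Phi_k=t_k(\varphi_i(x_k)-\varphi_i(u))+c_i\|v_k-u\|^2$ the result is
\[
\Phi_k\le\Phi_{k-1}+\delta_i+\int_{I_k}E_i(t)\,dt.
\]
Sum over $k$. For every $i$ we have $t_{N_i}=1$ and $x_{N_i}=\bar x$, so
\begin{equation}\label{onesummand}
\varphi_i(\bar x)-\varphi_i(u)\le c_i\|x^0-u\|^2+N_i\delta_i
+\int_0^1E_i(t)\,dt.
\end{equation}
By \eqref{opt} and the convexity of $\psi$, the integrals in
\eqref{onesummand} add up to at most $\psi(u)-\psi(\bar x)$. Summing over $i$
proves \eqref{sliding}.

Under the additional assumptions, $\sum_ic_i\le\sigma/4$. A run started at $x$
therefore satisfies
\begin{equation}\label{onerun}
P(\bar x)-P(u_*)\le\frac\sigma4\|x-u_*\|^2+\eta
\le\frac12\big(P(x)-P(u_*)\big)+\eta,
\end{equation}
where the second inequality is strong convexity. Use the first bound for the
first run and the second for the remaining runs to get \eqref{restart}. \qed

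\subsection{Proof of the version with the radius \eqref{radius}}

The proof of Theorem~\ref{main} uses compactness only to ensure
$\|y^0-y^*(q)\|\le D$ at the points $q$ where the inner problem is solved. Let
$y=y^*(q)$ and $y'=y^*(x_*)$. Adding the strong concavity inequalities at these
two maximizers and using \eqref{smooth}, we get
\[
\mu_y\|y-y'\|^2\le[F(q,y)-F(q,y')]-[F(x_*,y)-F(x_*,y')]
\le L_{xy}\|y-y'\|\,\|q-x_*\|.
\]
It is therefore enough to show that $\|q-x_*\|\le2N^2\rho$. We use induction on
the queries, so all earlier answers of the oracle for $g$ may be assumed valid.

In the outer problem, $\eta=2N\gamma\le\varepsilon/2\le\mu\rho^2/4$. By
\eqref{onerun} and strong convexity, a run with valid answers that starts
within $\rho$ of $x_*$ also ends within $\rho$ of $x_*$. This covers the
starting point of the current run and the final query $q=\hat x$.

Let $q_k$ be the next query to $g$ in the current run, and let
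$\tau\le t_{k-1}$. Consider the path that equals $z$ before time $\tau$ and
$x_*$ from then on. Build its models by \eqref{model}, using exact inner
solutions from time $\tau$ on. The proof of Lemma~\ref{lem:sliding} uses the
choice of the path only through \eqref{opt}, which is trivial when
$z(t)=u=x_*$. Hence the mean of this path is also within $\rho$ of $x_*$:
\[
\Big\|\int_0^\tau(z(t)-x_*)\,dt\Big\|\le\rho.
\]
Taking $\tau=t_{j-1}$ and $\tau=t_j$ gives
$\|v_j-x_*\|\le2\rho/a_j\le2N^2\rho$ for $1\le j<k$. Also
$\|v_0-x_*\|\le\rho$. Since $q_k$ is a convex combination of
$v_0,\dots,v_{k-1}$, the induction is complete. \qed

\subsection{Proof of statements ii) and iii)}

Here $g(x)=h^*(Ax)$. The conjugate of a convex function with $L_y$-Lipschitz
gradient on the whole space is $(1/L_y)$-strongly convex
\cite[Theorem~5.26]{Beck}. Hence $f(x)-\frac12\langle Bx,x\rangle$ is convex,
where $B=\mu_xI+A^TA/L_y$. This proves ii).

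For iii) we change the inner product by Chebyshev preconditioning, a standard
device used for a similar purpose in \cite{Scaman}. Put
$\beta=\mu_x+\lambda_{\max}/L_y$. Every eigenvalue of $B$ equals $\mu_x$ or
lies in $[\beta/\chi,\beta]$. For each $d\ge1$ there is a polynomial $T$ of
degree $d$ with $T(0)=1$ and $|T|\le2e^{-2d/\sqrt\chi}$ on this interval
\cite[Section~6.11]{Saad}. Take
$d=\lceil\frac12\sqrt\chi\,\ln(4\beta/\mu_x)\rceil$ and define a polynomial
$\pi$ of degree $d$ by
\[
1-s\pi(s)=(1-s/\mu_x)\,T(s).
\]
Then $|1-s\pi(s)|\le\frac12$ on the spectrum of $B$. So $H=\pi(B)$ is positive
definite, and
\[
\tfrac23\langle Bx,x\rangle\le\langle H^{-1}x,x\rangle\le2\langle Bx,x\rangle.
\]
Give the $x$-space the inner product $\langle H^{-1}x,x'\rangle$. The
assumptions of Section~2 then hold with the new constants
\[
\mu'=\frac12,\qquad \mu_x'=\frac{\mu_x}{2\beta},\qquad
L_x'=\frac{3L_x}{2\mu_x},\qquad (L_{xy}')^2=\frac{3L_y}2,\qquad
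R_x'=\sqrt{2\beta}\,R_x.
\]
Since $Q_x$ is the whole space and $\psi=0$, the outer method only forms linear
combinations of points and gradients. The sole change in its implementation is
that each gradient in $x$ is multiplied by $H$, at the cost of $2d$
multiplications by $A$ or $A^T$. Theorem~\ref{main} now gives
$\tilde O(\sqrt{L_x/\mu_x})$ gradients of $r$, $\tilde O(\sqrt{L_y/\mu_y})$
proximal steps for $h$, and
\[
\tilde O\Big(\sqrt\chi\,\big(\sqrt{L_x/\mu_x}+\sqrt{L_y/\mu_y}\,\big)\Big)
\]
multiplications. Both ratios are at least one, so iii) follows. \qed

\begin{thebibliography}{99}

\bibitem{Source} M.~S.~Alkousa, A.~V.~Gasnikov, D.~M.~Dvinskikh, D.~A.~Kovalev,
F.~S.~Stonyakin. Accelerated methods for saddle-point problem.
\emph{Comput. Math. Math. Phys.} 60(11):1787--1809, 2020.

\bibitem{AT} A.~Auslender, M.~Teboulle. Interior gradient and proximal methods
for convex and conic optimization. \emph{SIAM J. Optim.} 16:697--725, 2006.

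\bibitem{Beck} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem{BKKBG} E.~Borodich, G.~Kormakov, D.~Kovalev, A.~Beznosikov,
A.~Gasnikov. Optimal algorithm with complexity separation for strongly
convex-strongly concave composite saddle point problems. arXiv:2307.12946.

\bibitem{Cut} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration.
\emph{ICML}, 2019.

\bibitem{DGN} O.~Devolder, F.~Glineur, Yu.~Nesterov. First-order methods of
smooth convex optimization with inexact oracle.
\emph{Math. Program.} 146:37--75, 2014.

\bibitem{HZH} L.~T.~K.~Hien, R.~Zhao, W.~B.~Haskell. An inexact primal-dual
smoothing framework for large-scale non-bilinear saddle point problems.
arXiv:1711.03669.

\bibitem{KBBGS} D.~Kovalev, A.~Beznosikov, E.~Borodich, A.~Gasnikov,
G.~Scutari. Optimal gradient sliding and its application to distributed
optimization under similarity. arXiv:2205.15136.

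\bibitem{KB} D.~Kovalev, E.~Borodich. On linear convergence in smooth
convex-concave bilinearly-coupled saddle-point optimization: lower bounds and
optimal algorithms. arXiv:2411.14601. Conference version with A.~Gasnikov,
\emph{ICML}, 2025.

\bibitem{Lan} G.~Lan. Gradient sliding for composite optimization.
\emph{Math. Program.} 159:201--235, 2016.

\bibitem{LO} G.~Lan, Y.~Ouyang. Accelerated gradient sliding for structured
convex optimization. arXiv:1609.04905.

\bibitem{LJJ} T.~Lin, C.~Jin, M.~I.~Jordan. Near-optimal algorithms for minimax
optimization. \emph{COLT}, 2020.

\bibitem{Nes} Yu.~Nesterov. A method of solving a convex programming problem
with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.} 27:372--376, 1983.

\bibitem{NG} N.~T.~Nguyen, A.~Gasnikov. Sliding methods for H\"older-smooth
convex--concave minimax optimization with bilinear coupling. arXiv:2608.03846.

\bibitem{Pod} I.~Podlipnova et al. Optimal oracle complexity of saddle-point
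problems with nonlinear coupling. arXiv:2612.50851.

\bibitem{Saad} Y.~Saad. \emph{Iterative Methods for Sparse Linear Systems},
2nd ed. SIAM, 2003.

\bibitem{Scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee, L.~Massouli\'e.
Optimal algorithms for smooth and strongly convex distributed optimization in
networks. \emph{ICML}, 2017.

\bibitem{Tominin} V.~Tominin, Ya.~Tominin, E.~Borodich, D.~Kovalev,
A.~Gasnikov, P.~Dvurechensky. On accelerated methods for saddle-point problems
with composite structure. arXiv:2103.09344.

\bibitem{Tseng} P.~Tseng. On accelerated proximal gradient methods for
convex-concave optimization. Manuscript, 2008.

\bibitem{ZJ} J.~Zhang, P.~Jaillet. Multi-timescale primal dual hybrid gradient
with application to distributed optimization. arXiv:2506.15387.

\end{thebibliography}

\end{document}
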